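\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,round]{natbib}
\newtagform{square}{[}{]}
\usetagform{square}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Is the Sampled Hamilton-Jacobi Proximal a Proximal Operator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HJ-Prox estimates the proximal of a function $f$ by a softmax average of $N$ Gaussian samples. For convex $f$, its infinite-sample limit is the exact proximal of another convex function, and so it is nonexpansive. We ask whether the finite-sample algorithm has these properties in expectation. If $f$ is a norm and $N\geq2$, it does precisely when $f$ is a multiple of the Euclidean norm. For every other norm, some strongly convex regularized least squares problem gives the mean proximal gradient iteration more than one fixed point. We also determine how large the expansion can be. Over convex $L$-Lipschitz functions in any dimension $n\geq 2$, the worst Lipschitz constant of the mean is $1+\min\{R,(\beta-R)_+\}$ up to absolute factors. Here $R=\sqrt{2\ln N}$ and $\beta=L\sqrt{t/\delta}$, for time $t$ and viscosity $\delta$. In dimension one, the mean is nonexpansive for every convex $f$ and every $N$.
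\end{abstract}

\paragraph{Significance Statement}
Proximal algorithms owe their stability to the fact that proximals never increase distances. We show that sampling breaks this property, even on average, and that the worst violation grows with the number of samples before it fades.

\bigskip

\noindent The convergence theory of operator splitting rests on nonexpansiveness \cite{BC}. When a proximal is replaced by an approximation, one should therefore ask whether the approximation is nonexpansive as well as whether it is accurate. Osher, Heaton, and Wu Fung \cite{OHF} derived from a viscous Hamilton-Jacobi (HJ) equation an approximation, HJ-Prox, that needs only function values. Their integral formula passes this test, since for convex objectives it is itself a proximal \cite{DL,NLMV}. Their algorithm replaces the integrals by sums over $N$ samples, and $N$ is commonly held fixed. Such an iteration follows the \emph{mean} of the sampled operator, up to centered noise.

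We study this mean as an operator in its own right. We classify the norms for which it is a proximal, find the order of its worst Lipschitz constant for all values of the parameters, and show that it never expands in one dimension. All three results come from one formula, which writes the Jacobian of the mean as an average of symmetric nonexpansive matrices and rank one shears.

\section*{The Mean of HJ-Prox}

Let $f\colon\bbR^n\to\bbR$ be convex, and fix $t>0$, $\delta>0$, and an integer $N\geq2$. Given $x$, HJ-Prox draws independent points $y^1,\dots,y^N\sim\sN(x,\delta tI)$ and returns their softmax average. The mean output is
\begin{equation}
T_N(x)\triangleq\bbE\Big[\sum_{i=1}^N w_iy^i\Big],
\qquad
w_i\triangleq\frac{\exp(-f(y^i)/\delta)}{\sum_{j}\exp(-f(y^j)/\delta)}.
\label{eq:T}
\end{equation}
This is Algorithm 1 of \cite{OHF} without its floating point safeguards. (Any fixed value of the scaling parameter $\alpha$ used there only replaces $\delta$ by $\delta/\alpha$.) Gaussian smoothing makes $T_N$ infinitely differentiable, and we write $T_N'$ for its Jacobian. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

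Measuring lengths in units of $\sqrt{\delta t}$ and values of $f$ in units of $\delta$ reduces \eqref{eq:T} to the case $t=\delta=1$. This leaves the Lipschitz constant $\Lip(T_N)$ unchanged. If $f$ is $L$-Lipschitz, the two parameters that remain are
\begin{equation}
\beta\triangleq L\sqrt{t/\delta}
\qquad\text{and}\qquad
R\triangleq\sqrt{2\ln N}.
\end{equation}
In the new units, $\beta$ bounds the length of a true proximal step, and $R$ is roughly how far the samples reach in any one direction.

\section*{An Exponential Race}

Take $t=\delta=1$, write $y^i=x+z^i$, and let $\varphi$ be the standard Gaussian density. Give sample $i$ the score $V_i\triangleq f(y^i)+\ln E_i$, where the $E_i$ are independent unit exponentials. Given the samples, the $i$-th score is the smallest with probability $w_i$. Hence $T_N(x)=x+\bbE[z^\star]$, where $z^\star$ is the offset of the winner. Each score has distribution function
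\begin{equation}
F(x,v)\triangleq\int_{\bbR^n}\Gamma(v-f(x+z))\,\varphi(z)\dd z,
\qquad \Gamma(a)\triangleq1-\exp(-e^a).
\end{equation}
The laws of $z^i$ given $V_i\leq v$ and given $V_i=v$ have the respective densities
\begin{equation}
\mu(z)\triangleq\frac{\Gamma(v-f(x+z))\varphi(z)}{F}
\qquad\text{and}\qquad
\nu(z)\triangleq\frac{\Gamma'(v-f(x+z))\varphi(z)}{F_v},
\end{equation}
where $F_v=\partial F/\partial v>0$. Let $c$ and $\Sigma$ be the mean and covariance of $\mu$, let $m$ be the mean of $\nu$, and put $\theta\triangleq F_v/F$. These are smooth functions of $(x,v)$. For such a function $h$, we average out $v$ by
\begin{equation}
\avg{h}\triangleq\int_\bbR h\,\pi_N(F)\,F_v\dd v,
\qquad \pi_N(p)\triangleq N(N-1)\,p\,(1-p)^{N-2}.
\label{eq:avg}
\end{equation}
Under this average, $F$ has the Beta density $\pi_N$ regardless of $f$ and $x$. Lemma \ref{lem:jacobian} in the appendix shows
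\begin{equation}
T_N(x)=x+\avg{c}
\qquad\text{and}\qquad
T_N'(x)=\avg{\Sigma-(m-c)\,c^\top}.
\label{eq:jacobian}
\end{equation}
Convexity gives $0\preceq\Sigma\preceq I$, as it does for the integral formula. The rank one term is created by sampling. Since $F$ is typically of order $1/N$, the vector $c$ can be as long as $R$, and $m-c$ need not be parallel to it.

\section*{Stability Analysis}

We test the mean operator inside the proximal gradient method for the problem $\min_x\frac12\|Ax-b\|^2+f(x)$. For the $\ell_1$ norm, this is the HJ-ISTA scheme of \cite{OHF}.

\begin{definition}[Mean HJ-ISTA Map]
For $A\in\bbR^{n\times n}$ and $b\in\bbR^n$, the mean HJ-ISTA map is $x\mapsto T_N\big(x-tA^\top(Ax-b)\big)$.
\end{definition}

\begin{definition}[Worst Expansion]
The worst expansion $\Lambda=\Lambda(n,N,t,\delta,L)$ is the supremum of $\Lip(T_N)$ over all convex $L$-Lipschitz $f\colon\bbR^n\to\bbR$.
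\end{definition}

\noindent Our first result answers the question in the title for norms.

\def\resultnorms{Let $f$ be a norm on $\bbR^n$, and fix any $N\geq2$ and $t,\delta>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $T_N$ is the proximal of a proper, lower semicontinuous, convex function.
\item[(b)] $T_N$ is nonexpansive.
\item[(c)] The mean HJ-ISTA map has exactly one fixed point, for all $b$ and all invertible $A$ with $t\|A^\top A\|\leq1$.
\item[(d)] $f$ is a multiple of the Euclidean norm.
\end{itemize}}
\begin{theorem}[Norms]\label{thm:norms}\resultnorms\end{theorem}

\noindent The second result measures the failure for general convex functions.

\def\resultexpansion{There is an absolute constant $C$ such that, for all $n\geq2$, $N\geq2$, and $t,\delta,L>0$,
\[
\frac1C\ \leq\ \frac{\Lambda}{1+\min\{R,(\beta-R)_+\}}\ \leq\ C.
\]
If $R\geq\beta$, then $1<\Lambda\leq1+C/(1+R-\beta)$. Moreover, $\Lip(T_N)\leq1+2\sqrt{\ln N}$ for every convex $f\colon\bbR^n\to\bbR$.}
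\begin{theorem}[Worst Expansion]\label{thm:expansion}\resultexpansion\end{theorem}

\begin{remark}[Effect of More Samples]
The mean is nonexpansive with one sample, when it is the identity, and so is the infinite-sample formula. In between, $\Lambda$ grows like $\sqrt{\ln N}$ and reaches order $L\sqrt{t/\delta}$. It returns to a bounded level only when $R\geq\beta-O(1)$, that is, near $\ln N=L^2t/(2\delta)$. Over all convex functions, the worst constant has order $\sqrt{\ln N}$ for every $N$.
\end{remark}

\noindent The restriction $n\geq2$ is necessary.

\def\resultline{If $f\colon\bbR\to\bbR$ is convex, then $-8/9\leq T_N'\leq1$ for all $N\geq2$ and $t,\delta>0$. In particular, $T_N$ is nonexpansive, and it is averaged with constant $17/18$.}
\begin{theorem}[One Dimension]\label{thm:line}\resultline\end{theorem}

\section*{Related Works}

The closest results concern the integral formula, which is a posterior mean under Gaussian noise. Gribonval \cite{G} showed that such means are proximals of possibly nonconvex functions, and Darbon and Langlois \cite{DL} developed the convex case through viscous HJ equations. Nonexpansiveness of this formula also appears in the work of Lauga and Vaiter \cite{LV} and of Naldi, Labarri\`ere, Molinari, and Villa \cite{NLMV}. Its distance from the true proximal is estimated in \cite{DL,MPV}.

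For finite $N$, the analyses in \cite{NLMV} and in Di, Chi, and Wu Fung \cite{DCF} treat sampling as an error that is made summable by letting $N$ grow. The error bound in \cite{DCF} requires $N\geq 8e^{2\beta^2}$, and that paper points out the gap between its theory and its fixed-$N$ experiments. General bias bounds for importance sampling are given in \cite{APSS}. These works control the value of the estimator at a point. To our knowledge, the nonexpansiveness and Lipschitz constant of its mean have not been determined before.

Several of our tools are borrowed. The race is the Gumbel-max construction (see \cite{MTM}), and $1-F$ is the type of generating function used by Derrida and Spohn \cite{DS}. Describing selection through quantiles is standard for evolution strategies \cite{OAAH}. The threshold $R=\beta$ is the freezing point of Derrida's random energy model \cite{D}, and for linear $f$ it is the importance sampling threshold of Chatterjee and Diaconis \cite{CD}. Lemma \ref{lem:moments} uses a continuous form of Welford's variance update \cite{W}.

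\section*{Examples}

\subsection*{Lasso}
Let $f$ be a positive multiple of the $\ell_1$ norm, with $n\geq2$. For each $N\geq 2$, Theorem \ref{thm:norms} gives a strongly convex Lasso problem whose mean HJ-ISTA map has at least two fixed points. The construction has $t=1/\|A^\top A\|$, which is the step size used in \cite{OHF}. The theorem also supplies a remedy when the summands of $f$ can be evaluated separately. If each coordinate receives its own softmax weights, then the mean is an exact proximal for every $N$. The same holds for the group Lasso with disjoint groups and one set of weights per group. For any separable convex $f$, coordinatewise weights give an averaged mean by Theorem \ref{thm:line}.

\subsection*{Weighted $\ell_1$ Objectives}
The blackbox experiment in \cite{OHF} is built on an objective of the form $\|Wy\|_1$. This family already attains the order in Theorem \ref{thm:expansion}. The proof shows that one may take $f(y)=|\kappa y_1/2|+|\kappa y_1/2+y_2|$ for a suitable $\kappa$.

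\subsection*{Other Weights}
One might try to restore nonexpansiveness by truncating the weights or by using ranks. No such change works unless the method stops responding to slopes.

\def\resultweights{Let $n\geq2$. Replace the softmax in \eqref{eq:T} by any measurable rule that selects nonnegative weights summing to one from the offsets $y^i-x$ and the differences $f(y^i)-f(y^j)$. If the mean is nonexpansive for every convex Lipschitz $f$, then it is the same map for all linear $f$.}
\begin{proposition}[Reweighting]\label{prop:weights}\resultweights\end{proposition}

\section*{Conclusion}

In the mean, sampled HJ-Prox is a proximal for radial convex functions and is averaged in one dimension. It expands distances for every norm that is not a multiple of the Euclidean norm, and its worst expansion has the same order in all dimensions $n\geq2$. These results concern the mean map, and they do not assert that a given random iteration diverges. We have not determined the best constants in Theorem \ref{thm:expansion} or the best lower bound in Theorem \ref{thm:line}.

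\appendix
\section*{Proofs}

Unless $t$ appears explicitly, we take $t=\delta=1$, so that $L=\beta$. We write $T=T_N$, and $\nabla$ acts on the space variable. The symbols $\lesssim$ and $\asymp$ hide positive absolute constants, $Z$ is a standard normal scalar, and $\Phi$ is its distribution function. We use four classical facts, in which $z\sim\sN(0,I)$.
\begin{itemize}
\item \emph{Brascamp-Lieb} \cite{BL}. A probability density equal to $\varphi$ times a log-concave function has covariance at most $I$.
\item \emph{Gaussian isoperimetry} \cite{B}. If $h$ is $\beta$-Lipschitz, then $\Phi^{-1}(\bbP[h(z)\leq u])-u/\beta$ is nondecreasing in $u$.
\item \emph{Gaussian Poincar\'e inequality}. For Lipschitz $h$, we have $\Var h(z)\leq\bbE\|\nabla h(z)\|^2$. By the Hermite expansion, equality holds only for affine $h$.
\item \emph{Moreau's characterization} \cite{M}. A map is the proximal of a proper, lower semicontinuous, convex function if and only if it is nonexpansive and is the gradient of a convex function.
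\end{itemize}

The ratio $\Gamma'(a)/\Gamma(a)=e^a/(\exp(e^a)-1)$ decreases from $1$ to $0$. Thus $\Gamma$ is increasing and log-concave, $\Gamma(v-f)$ is log-concave, and $0<\theta<1$. With $\xi\triangleq e^{v-f(x+z)}$, we have
\begin{equation}
F=\bbE\big[1-e^{-\xi}\big],
\qquad
H\triangleq F-F_v=\bbE\big[1-(1+\xi)e^{-\xi}\big],
\qquad 1-\theta=\frac HF.
\label{eq:FH}
\end{equation}
The moments of the Beta density give
\begin{equation}
\avg{NF}\leq2\qquad\text{and}\qquad\avg{(NF)^2}\leq6.
\label{eq:beta}
\end{equation}

\begin{lemma}\label{lem:jacobian}
If $f$ is convex, then \eqref{eq:jacobian} holds with absolutely convergent averages, and
\begin{gather}
\partial_vc=\nabla\theta=\theta\,(m-c),\label{eq:dc}\\
c=-\theta\,\bbE_\nu[\nabla f],\label{eq:stein1}\\
\Sigma-(m-c)c^\top=I-\theta\Cov_\nu(z,\nabla f),\label{eq:stein2}
\end{gather}
where $\nabla f$ is evaluated at $x+z$.
\end{lemma}

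\begin{proof}
We find the law of the winner (Step 1), differentiate $T$ (Step 2), and verify the three identities (Step 3).

\paragraph{Step 1}
Let $h$ be a polynomial. Conditioning on the winning score, and using $F_v\bbE_\nu h=\partial_v(F\bbE_\mu h)$, gives
\[
\bbE[h(z^\star)]=N\int_\bbR(1-F)^{N-1}\,\partial_v(F\bbE_\mu h)\dd v=\avg{\bbE_\mu h}.
\]
The integration by parts has no boundary terms, because $F\bbE_\mu h$ is bounded and vanishes as $v\to-\infty$. This proves $T(x)=x+\avg c$ and $\bbE[z^\star z^{\star\top}]=\avg{\Sigma+cc^\top}$. Also $\avg{\|m\|^2}\leq n\max\pi_N$, so all averages in \eqref{eq:jacobian} converge absolutely.

\paragraph{Step 2}
Differentiating the joint density of the samples yields
\begin{equation}
T'(x)=\bbE\Big[z^\star\sum_{j=1}^N(z^j)^\top\Big].
\label{eq:score}
\end{equation}
The winner contributes $\avg{\Sigma+cc^\top}$. Since $\bbE[z^j\mathbf 1_{V_j>v}]=-Fc$, the other samples contribute
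\[
N(N-1)\int_\bbR(1-F)^{N-2}\,(F_vm)(-Fc)^\top\dd v=-\avg{mc^\top}.
\]

\paragraph{Step 3}
We have $\nabla F=Fc$ and $\nabla F_v=F_vm$. All three expressions in \eqref{eq:dc} therefore equal $\partial_v\nabla\ln F$. The function $g(z)=\Gamma(v-f(x+z))$ is bounded and locally Lipschitz. Being log-concave, it has variation at most $2$ on each line. Gaussian integration by parts thus applies to $g$ and to $(z-c)g$. It gives \eqref{eq:stein1} and
\[
I-\Sigma=\theta\,\bbE_\nu[(z-c)\nabla f^\top]=\theta\Cov_\nu(z,\nabla f)-(m-c)c^\top.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
Let $f$ be convex and $r\triangleq\sqrt{2\ln(1/F)}$. Then $0\preceq\Sigma\preceq I$ and $\|c\|\leq r$, and $r$ is $1$-Lipschitz in $x$. For every unit vector $u$ and every $v_0\in\bbR$,
\begin{equation}
\int_{-\infty}^{v_0}\big(u^\top(m-c)\big)^2F_v\dd v\leq F(x,v_0).
\label{eq:welford}
\end{equation}
\end{lemma}

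\begin{proof}
The bound on $\Sigma$ is the Brascamp-Lieb inequality. Jensen's inequality and $\mu\leq\varphi/F$ give $e^{\|c\|^2}\leq\bbE_\mu e^{c^\top z}\leq e^{\|c\|^2/2}/F$. Hence $\|c\|\leq r$, and so $\|\nabla r\|=\|c\|/r\leq1$. By \eqref{eq:dc},
\[
\partial_v\big(F\,u^\top\Sigma u\big)=F_v\,\bbE_\nu\big[(u^\top(z-c))^2\big]\geq F_v\,\big(u^\top(m-c)\big)^2.
\]
Integrating and using $\Sigma\preceq I$ proves \eqref{eq:welford}.
\end{proof}

If $f$ is affine with $\|\nabla f\|=\beta$, then $v-f(x+z)$ is normal with variance $\beta^2$, and its mean is determined by $F$. In this case $\theta$ depends only on $\beta$ and $F$, and we denote it by $\theta_\beta(F)$.

\begin{lemma}\label{lem:compare}
If $f$ is $\beta$-Lipschitz, then $\theta\geq\theta_\beta(F)$. The inequality is strict at every $(x,v)$ unless $f$ is affine with $\|\nabla f\|=\beta$.
\end{lemma}

\begin{proof}
Fix $(x,v)$, and let $G$ be the distribution function of $f(x+z)$. Since $\Gamma''(a)=(1-e^a)\Gamma'(a)$,
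\[
F=\int_\bbR G(v-a)\,\Gamma'(a)\dd a
\qquad\text{and}\qquad
H=\int_\bbR G(v-a)\,e^a\,\Gamma'(a)\dd a.
\]
Let $G_0$ be the normal distribution function with variance $\beta^2$ that gives the same value of $F$, and let $H_0$ be its value of $H$. If $G=G_0$, then $\Var f(x+z)=\beta^2$. The equality case of the Poincar\'e inequality then makes $f$ affine with $\|\nabla f\|=\beta$.

Otherwise $G-G_0$ takes both signs. By isoperimetry, it is nonpositive to the left of some point $v-a_0$ and nonnegative to the right of it. Therefore
\[
H-H_0=\int_\bbR(G-G_0)(v-a)\,(e^a-e^{a_0})\,\Gamma'(a)\dd a<0,
\]
and \eqref{eq:FH} gives $\theta>\theta_\beta(F)$.
\end{proof}

Define $\omega(s)\triangleq1+s$ for $s\geq0$ and $\omega(s)\triangleq1/(1-s)$ for $s\leq0$. This function is increasing, and $\ln\omega$ is $1$-Lipschitz. The Mills ratio $M(s)\triangleq\int_0^\infty e^{-sy-y^2/2}\dd y$ is decreasing on $\bbR$, with $1/(1+s)\leq M(s)\leq1/s$ for $s>0$. Splitting according to the sign of $s+Z$ shows
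\begin{equation}
Q(s,\kappa)\triangleq\bbE\big[e^{-\kappa(s+Z)_+}\big]=\varphi(s)\,[M(s)+M(\kappa-s)].
\label{eq:Q}
\end{equation}

\begin{lemma}\label{lem:lipschitz}
If $f$ is convex and $\beta$-Lipschitz, then, at every $(x,v)$,
\[
\beta\,(1-\theta)+\beta\,\|\nabla\theta\|\lesssim(1+NF)\,\omega(\beta-R).
\]
\end{lemma}

\begin{proof}
We bound each term by a multiple of $\omega(\beta-r)$ (Steps 1 and 2), and then replace $r$ by $R$ (Step 3).

\paragraph{Step 1}
To bound $\beta(1-\theta)$, Lemma \ref{lem:compare} lets us assume $f$ is affine with slope of length $\beta$. Then $\xi$ is distributed as $e^{-\beta(s+Z)}$ for some $s\in\bbR$. By \eqref{eq:FH}, $F\geq Q(s,\beta)/2$ and $H\leq Q(s,2\beta)$. Hence
\[
1-\theta\leq2\rho,\qquad\text{where}\quad\rho\triangleq\frac{M(s)+M(2\beta-s)}{M(s)+M(\beta-s)}\leq1.
\]
We claim $\beta\rho\lesssim\omega(\beta-s_+)$. If $s\leq\beta/2$, this follows from $\beta\leq2(\beta-s_+)$. If $\beta/2<s\leq\beta$, the numerator of $\rho$ is at most $4/\beta$ and the denominator is at least $1/(1+\beta-s)$. If $s=\beta+d$ with $d>0$, then
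\[
\beta\rho\leq\frac{2\beta M(\beta-d)}{M(-d)}=\frac{2}{\Phi(d)}\int_0^\infty\beta e^{-\beta y}\varphi(y-d)\dd y.
\]
The integral is at most $\varphi(0)$. Splitting it at $y=d/2$ and using $\beta e^{-\beta y}\leq1/y$ shows it is also at most $\varphi(d/2)+2/d$. Thus $\beta\rho\lesssim1/(1+d)$, which proves the claim.

Next, $F\geq\Phi(-s_+)/2\geq\varphi(s_++1)/2$, and so $r\leq s_++3$. We conclude
\begin{equation}
\beta\,(1-\theta)\lesssim\omega(\beta-r+3)\lesssim\omega(\beta-r).
\label{eq:theta}
\end{equation}

\paragraph{Step 2}
Return to general $f$. We have $\nabla^2\ln F=\Sigma-I\preceq0$. Since $H$ is the Gaussian convolution of a positive function, $\nabla^2\ln H\succeq-I$. Thus $\varepsilon\triangleq1-\theta=H/F$ satisfies $\nabla^2\ln\varepsilon\succeq-I$. For a unit vector $u$ in the direction of $\nabla\varepsilon(x,v)$,
\[
\varepsilon(x+u,v)\geq\varepsilon(x,v)\exp\Big(\frac{\|\nabla\varepsilon(x,v)\|}{\varepsilon(x,v)}-\frac12\Big)\geq\|\nabla\varepsilon(x,v)\|.
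\]
Apply \eqref{eq:theta} at $(x+u,v)$. As $r$ is $1$-Lipschitz, this gives $\beta\|\nabla\theta\|\lesssim\omega(\beta-r)$ at $(x,v)$.

\paragraph{Step 3}
If $r<R$, then $R-r\leq\frac12+\frac12(R-r)^2\leq\frac12+\frac12(R^2-r^2)=\frac12+\ln(NF)$. In all cases, therefore,
\[
\omega(\beta-r)\leq e^{(R-r)_+}\omega(\beta-R)\lesssim(1+NF)\,\omega(\beta-R).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:radial}
If $f(y)=h(\|y\|)$ with $h$ convex and nondecreasing, then $T$ is the proximal of a proper, lower semicontinuous, convex function.
\end{lemma}

\begin{proof}
By \eqref{eq:jacobian} and Moreau's characterization, it suffices to show that $J\triangleq\Sigma-(m-c)c^\top$ is symmetric with $0\preceq J\preceq I$. Rotate so that $x=se_1$ with $s\geq0$. Reflections in the other coordinates show that $m$ and $c$ are multiples of $e_1$ and that $\Sigma$ is diagonal. So $J$ is diagonal, and $J_{jj}=\Sigma_{jj}\in[0,1]$ for $j\geq2$.

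In the variable $y=x+z$, both $\mu$ and $\nu$ are a radial function times $e^{sy_1}$. Put $\rho=\|y\|$. The conditional mean $a(\rho)$ of $y_1/\rho$ given $\rho$ is the same under both laws. It is the derivative at $s\rho$ of an even convex function, namely the cumulant generating function of one coordinate on the unit sphere. Hence $a$ is nonnegative and nondecreasing, as are $\rho a$ and $h'a$. Nondecreasing functions of $\rho$ have nonnegative covariance, so
\[
\Cov_\nu(z_1,\partial_1f)=\bbE_\nu\big[\rho h'(\rho)\Var(y_1/\rho\mid\rho)\big]+\Cov_\nu(\rho a,h'a)\geq0.
\]
By \eqref{eq:stein2}, $J_{11}\leq1$. By \eqref{eq:stein1}, $c_1=-\theta\,\bbE_\nu[h'a]\leq0$. The ratio $\nu/\mu$ is proportional to $(\Gamma'/\Gamma)(v-h(\rho))$, which is nondecreasing in $\rho$. Thus $m_1-c_1=\bbE_\nu[\rho a]-\bbE_\mu[\rho a]\geq0$, and $J_{11}\geq\Sigma_{11}\geq0$.
\end{proof}

Let $B_f(x)\triangleq x-T(x)$ denote the residual for the function $f$. A map $B$ is monotone if $(B(x)-B(x'))^\top(x-x')\geq0$ for all $x$ and $x'$. The residual of a nonexpansive map is monotone.

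\begin{lemma}\label{lem:limits}
(i) Let $f$ be convex and positively homogeneous, let $y_0\in\bbR^n$, and put $f_0(y)\triangleq\max\{g^\top y:g\in\partial f(y_0)\}$. Then $B_f(sy_0+x)\to B_{f_0}(x)$ as $s\to\infty$, for every $x$.

(ii) If $B$ is monotone and $B(x+su)=B(x)$ for all $x\in\bbR^n$ and $s\in\bbR$, then $u^\top B$ is constant.
\end{lemma}

\begin{proof}
For (i), the difference $f(sy_0+y)-sf(y_0)=s[f(y_0+y/s)-f(y_0)]$ tends to the directional derivative $f_0(y)$. The weights ignore additive constants, and $\|\sum_iw_iz^i\|\leq\max_i\|z^i\|$. Dominated convergence applies. For (ii), the quantity $(B(x)-B(x'))^\top(x+su-x')$ is nonnegative for all real $s$, so its coefficient of $s$ vanishes.
\end{proof}

\bigskip
\noindent We now return to the results of the main text.

\medskip
\noindent\textbf{Theorem \ref{thm:norms}} (Norms). {\itshape\resultnorms}

\begin{proof}
Lemma \ref{lem:radial} shows (d) implies (a), and (a) implies (b). For $A$ as in (c), we have $\|I-tA^\top A\|<1$. So (b) makes the mean HJ-ISTA map a contraction, which gives (c). Now assume (c), and assume $n\geq2$, since (d) is automatic for $n=1$. We show that $B_f$ is monotone (Step 1), that $f$ is differentiable away from the origin (Step 2), and that $\|\nabla f\|$ is constant (Step 3).

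\paragraph{Step 1}
Suppose $B_f$ is not monotone. Then there are $y$ and $y'$ such that $u\triangleq y'-y$ and $u'\triangleq T(y')-T(y)$ satisfy $u^\top u'>\|u\|^2$. The matrix $P\triangleq uu^\top/(u^\top u')$ obeys $0\preceq P\prec I$ and $Pu'=u$. Choose an invertible $A$ and a vector $b$ with
\[
tA^\top A=I-P\qquad\text{and}\qquad tA^\top b=y-PT(y).
\]
Then $t\|A^\top A\|=1$, and the gradient step is $x\mapsto y+P(x-T(y))$. It sends $T(y)$ to $y$ and $T(y')$ to $y'$. Thus $T(y)$ and $T(y')$ are distinct fixed points of the mean HJ-ISTA map, contradicting (c). Monotonicity is preserved by our change of units, so we return to $t=\delta=1$.

\paragraph{Step 2}
Define $\vartheta(\beta)\triangleq\int_0^1\theta_\beta(p)\pi_N(p)\dd p$. Applying Lemma \ref{lem:compare} to affine functions of smaller slope shows that $\vartheta$ is strictly decreasing. By \eqref{eq:jacobian} and \eqref{eq:stein1}, the linear function $g^\top y$ has constant residual $\vartheta(\|g\|)\,g$.

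Fix $y_0\neq0$, and let $f_0$ be as in Lemma \ref{lem:limits}. The map $B_{f_0}$ is a limit of monotone maps, and so it is monotone. Each $g\in\partial f(y_0)$ has $g^\top y_0=f(y_0)>0$, whence $f_0(y+sy_0)=f_0(y)+sf(y_0)$. Thus $B_{f_0}$ is invariant under translation along $y_0$. By Lemma \ref{lem:limits}(ii) and \eqref{eq:stein1}, the quantity
\[
y_0^\top B_{f_0}(x)=f(y_0)\avg\theta
\]
does not depend on $x$, where $\theta$ is computed from $f_0$.

Let $g$ be a longest vector in $\partial f(y_0)$. Then $f_0$ is $\|g\|$-Lipschitz, and $\partial f_0(g)=\{g\}$ by the Cauchy-Schwarz inequality. Lemma \ref{lem:limits}(i), applied to $f_0$, gives $B_{f_0}(sg)\to\vartheta(\|g\|)g$. Hence $\avg\theta=\vartheta(\|g\|)$ for all $x$. The strict case of Lemma \ref{lem:compare} now forces $f_0$ to be affine. So $\partial f(y_0)$ is a single point.

\paragraph{Step 3}
For $y\neq0$, Step 2 and Lemma \ref{lem:limits}(i) give
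\[
B_\infty(y)\triangleq\lim_{s\to\infty}B_f(sy)=\vartheta(\|\nabla f(y)\|)\,\nabla f(y).
\]
Apply monotonicity at the points $sy$ and $s\tau y'$, let $s\to\infty$, and then let $\tau\to0^+$. The result is $B_\infty(y)^\top y\geq B_\infty(y')^\top y$ for all nonzero $y$ and $y'$. The convex Lipschitz function $h(y)\triangleq\sup_{y'\neq0}B_\infty(y')^\top y$ therefore satisfies
\[
h(y)=B_\infty(y)^\top y=\vartheta(\|\nabla f(y)\|)\,f(y)\qquad\text{and}\qquad B_\infty(y)\in\partial h(y).
\]
It follows that $f\nabla h=h\nabla f$ almost everywhere. The ratio $h/f=\vartheta(\|\nabla f\|)$ is locally Lipschitz on the connected set $\bbR^n\setminus\{0\}$, so it is constant there. Since $\vartheta$ is injective, $\|\nabla f\|$ is constant. Every boundary point of the dual unit ball equals $\nabla f(y)$ for some $y\neq0$. That ball is thus a Euclidean ball, which proves (d).
\end{proof}

\medskip
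\noindent\textbf{Theorem \ref{thm:expansion}} (Worst Expansion). {\itshape\resultexpansion}

\begin{proof}
The inequality $\Lambda>1$ follows from Theorem \ref{thm:norms}, applied to a small multiple of the $\ell_1$ norm. We prove two upper bounds (Steps 1 and 2). We then construct a function (Step 3) whose mean step changes quickly between two nearby points (Step 4).

\paragraph{Step 1}
Let $f$ be convex and let $u$ be a unit vector. Put $\eta\triangleq|u^\top(m-c)|$, regarded as a function of $p=F\in(0,1)$. By \eqref{eq:jacobian} and Lemma \ref{lem:moments}, $\|T'(x)^\top u\|\leq1+\avg{\eta r}$. Write $\pi_N(p)=Np\,k(p)$, where $k(p)\triangleq(N-1)(1-p)^{N-2}$. The Cauchy-Schwarz inequality gives
\[
\avg{\eta r}^2\leq\int_0^1\eta^2k\dd p\ \cdot\ \int_0^12N^2p^2\ln(1/p)\,k\dd p.
\]
By \eqref{eq:welford}, $\int_0^{p_0}\eta^2\dd p\leq p_0$ for all $p_0$. Since $k$ is a nonincreasing probability density, it is a mixture of uniform densities on intervals $(0,p_0)$. So the first factor is at most $1$. The second factor is a Beta integral, equal to
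\[
\frac{4N}{N+1}\sum_{j=3}^{N+1}\frac1j\leq4\ln N.
\]
Thus $\Lip(T)\leq1+2\sqrt{\ln N}=1+\sqrt2R$.

\paragraph{Step 2}
If $f$ is also $\beta$-Lipschitz, then $\|c\|\leq\beta\theta$ by \eqref{eq:stein1}. Hence $\|m-c\|\|c\|\leq\beta\|\nabla\theta\|$ by \eqref{eq:dc}. Lemma \ref{lem:lipschitz} and \eqref{eq:beta} yield
\[
\|T'(x)\|-1\leq\avg{\beta\|\nabla\theta\|}\lesssim\omega(\beta-R).
\]
Together with Step 1, this proves all the upper bounds.

\paragraph{Step 3}
Let $K\geq2$ be an absolute constant, to be fixed in Step 4. The constants hidden below do not depend on $K$. Put $d\triangleq\min\{R,(\beta-R)_+\}-2$. Because $\Lambda\geq1$, we may assume that $d$, and hence $R$, exceeds any given absolute constant. Define
\[
\kappa\triangleq R+d\qquad\text{and}\qquad f(y)\triangleq\kappa\,(y_1)_++y_2.
\]
This convex function is $(\kappa+1)$-Lipschitz, and $\kappa+1\leq\beta$. Since $\partial_2f=1$, \eqref{eq:jacobian} and \eqref{eq:stein1} show that the second coordinate of $T(se_1)$ is $q(s)-1$, where $q(s)\triangleq\avg{1-\theta}$ is evaluated at $x=se_1$.

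Restrict to $s\in[R-1,R]$, so that $d\leq\kappa-s\leq d+1\leq s$. By \eqref{eq:Q}, the moments $a_j(s)\triangleq\bbE[e^{-jf(se_1+z)}]=e^{j^2/2}Q(s,j\kappa)$ satisfy
\begin{equation}
a_1\asymp\frac{\varphi(s)}d,\qquad a_2\asymp a_3\asymp\frac{\varphi(s)}R,\qquad
-\frac{a_1'}{a_1}=\frac{\kappa M(\kappa-s)}{M(s)+M(\kappa-s)}\geq\frac R2.
\label{eq:a}
\end{equation}
As $N=e^{R^2/2}$, we have $Na_1(R)\lesssim1/d$ and $Na_1(R-1)\gtrsim e^R/R$. For large $d$, there are therefore points $s_K<s_1$ in $[R-1,R]$ with
\begin{equation}
Na_1(s_1)=1,\qquad Na_1(s_K)=K,\qquad s_1-s_K\leq\frac{2\ln K}R.
\label{eq:points}
\end{equation}

\paragraph{Step 4}
For $\xi\geq0$,
\[
\xi e^{-\xi}\leq1-e^{-\xi}\leq\xi\qquad\text{and}\qquad\tfrac12\xi^2e^{-\xi}\leq1-(1+\xi)e^{-\xi}\leq\tfrac12\xi^2.
\]
Let $X\triangleq e^{-f(se_1+z)}$, so that $\xi=e^vX$ in \eqref{eq:FH}. Jensen's inequality and \eqref{eq:a} give $\bbE[X^je^{-X}]\geq a_je^{-a_{j+1}/a_j}\gtrsim a_j$ for $j=1,2$. Consequently $F\asymp e^va_1$ and $H\asymp e^{2v}a_2$ for all $v\leq0$. Since $F$ increases with $v$, there is an absolute $\gamma\in(0,1]$ such that $F\leq\gamma a_1$ implies $v\leq0$. Thus
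\begin{equation}
1-\theta=\frac HF\asymp\frac F{a_1}\cdot\frac dR\qquad\text{whenever }F\leq\gamma a_1.
\label{eq:small}
\end{equation}

At $s_1$, use \eqref{eq:small} and the bound $\pi_N(p)\gtrsim N^2p$ for $p\leq1/N$ to obtain
\[
q(s_1)\gtrsim\frac dR\int_0^{\gamma/N}Np\,\pi_N(p)\dd p\gtrsim\frac dR.
\]
At $s_K$, we claim that for all $v$,
\[
1-\theta\lesssim(1+NF)\,\frac{NF}K\cdot\frac dR.
\]
For $NF\leq\gamma K$, this follows from \eqref{eq:small}. For $NF>\gamma K$, it follows from Lemma \ref{lem:lipschitz} with Lipschitz constant $R+d+1$, which gives $1-\theta\lesssim(1+NF)d/R$. Averaging with \eqref{eq:beta} shows $q(s_K)\lesssim d/(KR)$.

We may now fix $K$ so that $q(s_K)\leq q(s_1)/2$. Then \eqref{eq:points} gives
\[
\Lambda\geq\Lip(T)\geq\frac{q(s_1)-q(s_K)}{s_1-s_K}\gtrsim\frac d{\ln K},
\]
which is the lower bound. Finally, $f$ is the function $f_0$ that Lemma \ref{lem:limits}(i) associates with the $(\kappa+1)$-Lipschitz function $|\kappa y_1/2|+|\kappa y_1/2+y_2|$ and $y_0=e_2$. So the same lower bound holds for that function.
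\end{proof}

\medskip
\noindent\textbf{Theorem \ref{thm:line}} (One Dimension). {\itshape\resultline}

\begin{proof}
Since $f'$ is nondecreasing, $\Cov_\nu(z,f')\geq0$. So \eqref{eq:jacobian} and \eqref{eq:stein2} give $T'\leq1$. For the lower bound, we show that $c^2/2$ gains at most $1$ over any interval of scores (Step 1), and then we average (Step 2).

\paragraph{Step 1}
Fix $x$ and $v<\bar v$. Let $\mu,c$ and $\bar\mu,\bar c$ be the corresponding densities and means. We claim
\begin{equation}
\tfrac12(\bar c^{\,2}-c^2)\leq\bar c\,(\bar c-c)\leq1.
\label{eq:gain}
\end{equation}
The first inequality is algebra. For the second, we may assume $\bar c>0$ by reflection. By log-concavity of $\Gamma$, the ratio $\bar\mu/\mu$ is a nondecreasing function of $f(x+z)$. If $f$ is nonincreasing, this gives $\bar c\leq c$, and we are done. By \eqref{eq:stein1}, $f$ cannot be nondecreasing. We may thus assume that $z\mapsto f(x+z)$ has a minimizer $z_0$.

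Let $\rho\triangleq\bar\mu/\bar\mu(z_0)$. Let $P_-$ and $P_+$ be its masses to the left and right of $z_0$, and let $z_0-\ell_-$ and $z_0+\ell_+$ be the means of these two pieces. We use three estimates.

First, $\ell_\pm\leq P_\pm$. Indeed, on $s\geq0$ the log-concave function $\rho(z_0\pm s)$ has the same mass and the same value at $0$ as $e^{-s/P_\pm}$. It lies first above and then below this exponential, so its mean is no larger.

Second, $c\geq\bbE_\mu[z\mid z\leq z_0]\geq z_0-\ell_-$, because $\bar\mu/\mu$ is nonincreasing on $(-\infty,z_0]$.

Third, $\rho/\varphi$ is nonincreasing on $[z_0,\infty)$. Integration by parts with $z\varphi=-\varphi'$ gives $\int_{z_0}^\infty z\rho\dd z\leq\rho(z_0)=1$.

These estimates imply
\[
\bar c-c\leq\frac{P_+(\ell_-+\ell_+)}{P_-+P_+}\leq P_+
\qquad\text{and}\qquad
\bar c\,P_+\leq(z_0+\ell_+)P_+=\int_{z_0}^\infty z\rho\dd z\leq1,
\]
which proves \eqref{eq:gain}.

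\paragraph{Step 2}
Let $N\geq3$. By \eqref{eq:jacobian}, \eqref{eq:dc}, and $\Sigma\geq0$,
\[
-T'(x)\leq\avg{(m-c)c}=\int_\bbR F\pi_N(F)\,\partial_v(c^2/2)\dd v.
\]
The function $p\pi_N(p)$ is unimodal and vanishes at $0$ and $1$. Its maximum is $4(1-1/N)(1-2/N)^{N-2}$. This equals $8/9$ for $N=3$ and $3/4$ for $N=4$, and it is at most $4(3/5)^3<8/9$ for $N\geq5$. Write $F\pi_N(F)=\int_0^{8/9}\mathbf 1\{F\pi_N(F)>\tau\}\dd\tau$. For each $\tau>0$, the indicated set of scores is empty or a bounded interval. By \eqref{eq:gain}, the integral of $\partial_v(c^2/2)$ over it is at most $1$. Fubini's theorem gives $T'\geq-8/9$.

For $N=2$, the winner is $\frac12(z^1+z^2)\pm\frac12(z^1-z^2)$, and \eqref{eq:score} gives
\[
T'\geq1-\tfrac12\,\bbE|z^1-z^2|\,\bbE|z^1+z^2|=1-\tfrac2\pi>0.
\]
In all cases $(18T-I)/17$ has derivative in $[-1,1]$, which is the averagedness claim.
\end{proof}

\medskip
\noindent\textbf{Proposition \ref{prop:weights}} (Reweighting). {\itshape\resultweights}

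\begin{proof}
For the linear function $g^\top y$, the residual of the new mean is a constant vector $D(g)$. Given $g\neq h$, consider $f(y)=\max\{g^\top y,h^\top y\}$. Its residual is monotone and is invariant under translations orthogonal to $g-h$. By Lemma \ref{lem:limits}(ii), its components in those directions are constant. At $x=s(g-h)$, the residual tends to $D(g)$ as $s\to\infty$ and to $D(h)$ as $s\to-\infty$. This is because, with probability tending to one, all samples fall on one linear piece of $f$. Hence $D(g)-D(h)=\tau_{g,h}(g-h)$ for some scalar $\tau_{g,h}$.

Summing these identities around a nondegenerate triangle shows that its three scalars agree. As $n\geq2$, all the $\tau_{g,h}$ equal one number $\tau$. The bound $\|D(g)\|\leq\bbE\max_i\|z^i\|$ holds for every $g$, and so $\tau=0$.
\end{proof}

\end{document}
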